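# A SHARP LOWER BOUND FOR DETERMINISTIC SPLITTING ALGORITHMS WITH ARBITRARY BREGMAN DISTANCES IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on the unit ball of $\mathbb R^n$, $n\ge 20$, whose bifunction is a sum of two components. We consider all deterministic algorithms that access one component at a time through Bregman proximal subproblems, with the distance, the centre and the step size chosen freely at every step. We prove that reaching gap $\varepsilon\in(0,1]$ requires $\Omega\big(n\log(1+\frac1{n\varepsilon})\big)$ subproblems, even when the components are generated by convex 1-Lipschitz functions. For components generated by convex Hölder functions with constant 1, an algorithm using only the Euclidean distance attains this bound up to an absolute factor. For general Hölder components that are convex in the second argument and whose sum is concave in the first, the bound is sharp when $\varepsilon\le n^{-2}$, up to a factor depending on the Hölder exponent.

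**Keywords.** Bregman distance; Equilibrium problems; Hölder continuity; Lower complexity bounds; Splitting algorithm.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $f_1,f_2:C\times C\to\mathbb R$ vanish on the diagonal. Following Blum and Oettli [2], we consider the equilibrium problem

$$\text{find }\bar x\in C\text{ such that }f(\bar x,y):=f_1(\bar x,y)+f_2(\bar x,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

We measure the error of $z\in C$ by $\operatorname{gap}(z)=\sup_{y\in C}(-f(z,y))$, which is nonnegative and vanishes exactly at the solutions. We call the problem *potential* if

$$f_i(x,y)=g_i(y)-g_i(x),\quad i=1,2, \tag{1.2}$$

with $g_1,g_2$ convex. In this case, $\operatorname{gap}(z)=(g_1+g_2)(z)-\min_C(g_1+g_2)$.

Splitting algorithms solve (1.1) through subproblems that involve a single component; see [3–5]. Ansari, Raju and Babu [1] replaced the Euclidean distance in an algorithm of Hai and Vinh [3] by a Bregman distance $d_\psi$:

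$$\begin{cases}y^k=\operatorname*{argmin}_{y\in C}\{\lambda_kf_1(x^k,y)+\tfrac12d_\psi(y,x^k)\},\\[2pt] x^{k+1}=\operatorname*{argmin}_{y\in C}\{\lambda_kf_2(y^k,y)+\tfrac12d_\psi(y,y^k)\}.\end{cases} \tag{1.3}$$

The output is a weighted average of the $x^k$. For $\tau$-Hölder components, their estimate [1, Lemma 3.1], with a tuned constant step size, gives gap $\varepsilon$ after $O(\varepsilon^{-2/\tau})$ subproblems. They also compared four distances numerically in dimensions 5 to 100, and the best distance varied with the dimension. This raises the following question. In dimension $n$, how few subproblems suffice if the Bregman distance is chosen as well as possible, even anew at each step?

Two classical results are relevant. Woodworth and Srebro [6], building on Arjevani and Shamir [7], proved that Lipschitz potential problems require $\Omega(1/\varepsilon)$ Euclidean proximal steps when the dimension is at least of order $1/\varepsilon$. The averaged Peaceman–Rachford method attains this order [8, 9]. In a fixed dimension, however, their lower bound stops growing at order $n$.

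Nemirovski and Yudin [10] proved that convex minimization to high accuracy requires $\Theta(n\log(1/\varepsilon))$ calls of a *local* oracle, such as a subgradient oracle. A proximal subproblem is not local: with a large step size, a single one minimizes a component to any prescribed accuracy. Their lower bound therefore does not apply here. Nor does that of Tsitsiklis and Luo [11], which counts exchanged bits rather than exact answers. We know of no earlier lower bound of order $n\log(1/\varepsilon)$ for proximal splitting, even with the Euclidean distance.

In this paper, we answer the question for deterministic algorithms and potential problems on the unit ball with Hölder constant 1. For all $n\ge20$ and $\varepsilon,\tau\in(0,1]$, the optimal number of subproblems is

$$\Theta\Big(n\log\Big(1+\frac1{n\varepsilon}\Big)\Big), \tag{1.4}$$

with absolute constants. The lower bound allows arbitrary Bregman distances, while the upper bound needs only the Euclidean one. On this class, then, the choice of distance can save at most a constant factor in the worst case. For the general bifunctions of [1] on the ball and $\varepsilon\le n^{-2}$, the optimal number is of order $n\log(1/\varepsilon)$, up to a factor $O(1/\tau)$. We also show that, for $n\ge 20$, each deterministic algorithm has a single Lipschitz problem on which its gap is at least $\frac2ne^{-O(N/n)}$ after $N$ subproblems, for every $N$.

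The lower bound is the main contribution. As in [6, 7, 10], we hide information in directions orthogonal to earlier answers. Such directions run out after about $n$ steps. We show how to reuse them while shrinking the construction by only a constant factor, using a balancing argument modelled on the discrepancy walks of [12, 13].

Section 2 contains the tools and the model of computation. Section 3 proves the lower and upper bounds. Section 4 applies them to the feasible set and distances tested in [1], and to arbitrary norms.

## 2. Preliminaries

### 2.1. Basic definitions and results

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $\log$ for the natural logarithm. The following facts are standard; see [14].

**Lemma 2.1.**

(a) *Let $G:\mathbb R^n\to\mathbb R$ be convex, and let $h$ be proper, lower semicontinuous and convex, with $\operatorname{Dom}(h)\cap C\ne\emptyset$. A point $x$ minimizes $G+h$ on $C$ if and only if it minimizes $\langle u,\cdot\rangle+h$ on $C$ for some $u\in\partial G(x)$.*

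(b) *If $G$ is the maximum of finitely many convex functions $G_j:\mathbb R^n\to\mathbb R$, then $\partial G(x)$ is the convex hull of the sets $\partial G_j(x)$ with $G_j(x)=G(x)$.*

(c) *If $g:C\to\mathbb R$ is convex and $x$ minimizes $g+\frac12\|\cdot-c\|^2$ on $C$, then*
$$2(g(x)-g(z))\le2\langle c-x,x-z\rangle=\|c-z\|^2-\|x-z\|^2-\|c-x\|^2,\quad\forall z\in C.$$

We also need Grünbaum's inequality for log-concave measures.

**Lemma 2.2.** [15] *A probability measure on $\mathbb R^n$ with a log-concave density gives mass at least $1/e$ to every closed half-space containing its mean.*

We use the hypotheses of [1, Lemma 3.1], normalized to a common exponent $\tau\in(0,1]$ and Hölder constant 1.

**Assumption 2.1.**

(B1) $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$. Each $f(\cdot,y)$ is concave and upper semicontinuous, and (1.1) has a solution.

(B2) Each $f_i(x,\cdot)$ is convex and lower semicontinuous, and $f_i(x,x)=0$.

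(B3) $|f_2(x,y)-f_2(x',y)|\le\|x-x'\|^\tau$ for all $x,x',y\in C$, and $f_1$ satisfies the same condition in its first or in its second argument.

A potential problem satisfies Assumption 2.1 whenever $g_1$ and $g_2$ are $\tau$-Hölder on $C$ with constant 1.

### 2.2. Splitting with arbitrary Bregman distances

The Bregman distance of a strictly convex function $\psi$, differentiable at $c$, is $d_\psi(y,c)=\psi(y)-\psi(c)-\langle\nabla\psi(c),y-c\rangle$. To cover all distances, centres and step sizes at once, we allow any strictly convex regularizer.

**Definition 2.1.** A *query* is a triple $(i,\xi,h)$, where $i\in\{1,2\}$, $\xi\in C$, and $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and strictly convex, with $\operatorname{Dom}(h)\cap C\neq\emptyset$. Its *answer* is the unique point
$$\operatorname*{argmin}_{y\in C}\{f_i(\xi,y)+h(y)\}.$$
A *splitting algorithm* is a deterministic rule that chooses each query, and an output in $C$, as a function of the earlier answers. It may depend on $C$, $\tau$ and the target accuracy.

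Only queries are counted; all other computation is free. The subproblems in (1.3) are queries with $h=d_\psi(\cdot,c)/(2\lambda_k)$. The indicator function of a point $z\in C$ is also an admissible $h$, and we call this a *query at $z$*. For a potential problem, the answer does not depend on $\xi$. The model is invariant under invertible affine changes of variables and under multiplication of both components by a positive constant.

## 3. Lower Bounds and Matching Algorithms

### 3.1. The lower bound

The first lemma produces orthonormal vectors whose partial sums have bounded inner products with a given family. The family may have many more than $n$ members. The devices of freezing tight constraints and avoiding large eigenvalues come from [12, 13].

**Lemma 3.1.** *Let $w\ge1$ be an integer with $n\ge10w$. Let $V\subset\mathbb R^n$ be a subspace with $\dim V\le4w$, and let $\mathcal Z$ be a finite family in $B$ with $\sum_{z\in\mathcal Z}\|z\|^2\le w$. Suppose that, for $t=1,\dots,w$, a number $\theta_t\in[-1,1]$ and a set $E_t$ of at most $2w$ vectors are announced, after which a unit vector $v_t$ must be chosen. Then one can choose $v_t$ orthogonal to $V$, $E_t$ and $v_1,\dots,v_{t-1}$ so that*
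$$\Big|\Big\langle z,\sum_{s\le t}v_s\Big\rangle\Big|\le2,\qquad\Big|\Big\langle z,\sum_{s\le t}\theta_sv_s\Big\rangle\Big|\le2,\qquad\forall z\in\mathcal Z,\ t\le w.$$

*Proof.* Let $U$ be spanned by the eigenvectors of $\sum_zzz^\top$ with eigenvalue greater than 1. The trace of this matrix is at most $w$, so $\dim U\le w$. Moreover, $\sum_z\langle z,d\rangle^2\le\|d\|^2$ for $d\perp U$.

Suppose that $v_1,\dots,v_t\in U^\perp$ have been chosen as required, where $0\le t<w$. Denote the two partial sums by $\Delta$ and $\Delta'$. Let $\mathcal Z_t$ consist of those $z$ with $|\langle z,\Delta\rangle|\ge1$ or $|\langle z,\Delta'\rangle|\ge1$. Then
$$|\mathcal Z_t|\le\|\Delta\|^2+\|\Delta'\|^2\le2t.$$
Choose $v_{t+1}$ orthogonal to $U$, $V$, $E_{t+1}$, $\mathcal Z_t$ and $v_1,\dots,v_t$. This imposes at most $7w+3t<n$ linear conditions. For $z\in\mathcal Z_t$, both inner products are unchanged. For every other $z$, they were less than 1 in absolute value and change by at most 1. □

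We now construct the difficult problem.

**Proposition 3.1.** *Let $B\subset C$, and let $w\ge2$ be an integer with $n\ge10w$. Consider a deterministic rule that makes infinitely many queries and, whatever the answers, queries each component at least once. There are convex 1-Lipschitz functions $g_1,g_2:\mathbb R^n\to\mathbb R$ with $\min_B(g_1+g_2)\le0$ for which the run of the rule on (1.2) has the following property. If queries number $k$ and $k+1$ concern different components and have the same answer $x$, then*
$$g_1(x)+g_2(x)\ge\frac2{9w}\,200^{-2\lfloor k/(w-1)\rfloor}. \tag{3.1}$$

*Proof.* The construction runs in rounds $t=1,2,\dots$. For $J\ge0$, *epoch $J$* consists of the rounds $Jw+1,\dots,(J+1)w$, and $j(t)$ denotes the epoch of round $t$. The last round of each epoch is *idle*. Every other round is *active* and answers the next query. Thus query number $k+1$ is answered in epoch $\lfloor k/(w-1)\rfloor$.

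Put $\sigma_t=1$ if round $t$ concerns the first component, $\sigma_t=-1$ if it concerns the second, and $\sigma_t=0$ if it is idle or $t=0$. Set
$$a_t=\frac{200^{-j(t)}}{3\sqrt w},\qquad c_{r,t}=6^{\,j(t)-j(r)}a_ra_t\quad(1\le r\le t),\qquad\kappa=\frac6{200}.$$
Then $c_{r,t}\ge c_{t,t}=a_t^2$, and $c_{r,t}=\kappa^{j(t)-j(s)}c_{r,s}$ for $r\le s\le t$. Also,
$$8\sum_{k\ge1}\kappa^k=\frac{24}{97}<\frac14. \tag{3.2}$$
The rest of the proof has four steps.

STEP 1. We define the answers.

We maintain vectors $p_t,q_t$, a number $\eta_t$, and an affine function $A_t$ with gradient $q_t$. All are zero for $t=0$. In round $t$, we put $\theta_t=(\sigma_{t-1}-\sigma_t)/2$, choose a unit vector $v_t$ as described in Step 2, and set
$$\begin{aligned}p_t&=p_{t-1}+2a_tv_t,&\qquad A_t(x)&=A_{t-1}(x)+\langle q_t-q_{t-1},x-p_{t-1}\rangle,\\ q_t&=q_{t-1}+2a_t\theta_tv_t,&\eta_t&=\eta_{t-1}+\langle q_{t-1},p_t-p_{t-1}\rangle.\end{aligned}$$
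The quantity $A_t(p_t)-\eta_t$ changes in round $t$ by
$$\langle q_t-q_{t-1},p_t-p_{t-1}\rangle=2a_t^2(\sigma_{t-1}-\sigma_t).$$
Since $a_t$ is constant on each epoch and $\sigma_{Jw}=0$, it follows that
$$A_t(p_t)-\eta_t=-2\sigma_ta_t^2. \tag{3.3}$$

Next, define
$$m_t(x)=\min\Big\{a_t\Big\|x-\sum_{r=1}^t\mu_rp_r\Big\|+\sum_{r=1}^tc_{r,t}|\mu_r|\ :\ \mu\in\mathbb R^t,\ \sum_{r=1}^t\mu_r=1\Big\}.$$
This function provides the margin that protects an answer from later changes. The minimum is attained by coercivity, and $m_t$ is convex and $a_t$-Lipschitz. Moreover,
$$m_t\ge a_t^2=m_t(p_t),\qquad m_t\le\kappa^{j(t)-j(s)}m_s\quad(s\le t). \tag{3.4}$$
The first inequality uses $\sum_r|\mu_r|\ge1$. The second follows by extending $\mu\in\mathbb R^s$ with zeros.

Let round $t$ be active, with regularizer $h_t$, and suppose that affine functions $\ell_s$ have been defined in the earlier active rounds. Let $G_t$ be the maximum of $\sigma_tA_t+m_t$ and of all $\ell_s$ with $s<t$ and $\sigma_s=\sigma_t$. We answer with
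$$x_t=\operatorname*{argmin}_C\,(G_t+h_t).$$
By Lemma 2.1(a), $x_t$ minimizes $\langle u_t,\cdot\rangle+h_t$ on $C$ for some $u_t\in\partial G_t(x_t)$. We choose $b_t\in\partial m_t(x_t)$ and define
$$\ell_t(x)=\sigma_tA_t(x)+m_t(x_t)+\langle b_t,x-x_t\rangle.$$
By Lemma 2.1(b), $b_t$ can be chosen so that
$$u_t\in\operatorname{conv}\{\nabla\ell_s:\ s\le t,\ \sigma_s=\sigma_t,\ \ell_s(x_t)=G_t(x_t)\}. \tag{3.5}$$
If $\sigma_tA_t+m_t<G_t$ at $x_t$, any $b_t\in\partial m_t(x_t)$ will do. In all cases, $\|b_t\|\le a_t$ and $\ell_t\le\sigma_tA_t+m_t$, with equality at $x_t$.

Finally, fix a minimizer in the definition of $m_t(x_t)$ and write
$$x_t=e_t+\sum_{r\le t}\mu_{t,r}p_r,\qquad\sum_{r\le t}\mu_{t,r}=1,\qquad m_t(x_t)=a_t\|e_t\|+\sum_{r\le t}c_{r,t}|\mu_{t,r}|. \tag{3.6}$$
In idle rounds, put $b_t=e_t=0$.

STEP 2. We choose the directions $v_t$.

Consider the start of epoch $J$. Each earlier round $r\in\{1,\dots,Jw\}$ has an *age* $k=J-j(r)\ge1$. Its *checkpoint* $r'$ is the least integer $r'\ge r$ with $r'\equiv Jw\pmod{2^k}$. Then $r'-r<2^k$, and $Jw-r'$ is a multiple of $2^k$ in $[0,kw)$. Hence the number of distinct checkpoints other than $Jw$ is at most $\sum_{k\ge1}kw2^{-k}=2w$. Let $V$ be spanned by all vectors $p_{r'}-p_{Jw}$ and $q_{r'}-q_{Jw}$, so that $\dim V\le4w$.

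For each earlier round $r$, of age $k$, put into $\mathcal Z$ the four vectors
$$3^{-k}\frac{p_r-p_{r'}}{2^{k+1}a_r},\qquad3^{-k}\frac{q_r-q_{r'}}{2^{k+1}a_r},\qquad3^{-k}\frac{b_r}{a_r},\qquad3^{-k}\frac{e_r}{\|e_r\|},$$
omitting the last if $e_r=0$. Each has norm at most $3^{-k}$, so $\sum_z\|z\|^2\le4w\sum_{k\ge1}9^{-k}\le w$.

We choose the directions of epoch $J$ by Lemma 3.1, with $E_t$ consisting of $x_s-p_s$ and $b_s$ for the earlier rounds $s$ of this epoch. Consequently,
$$v_t\perp v_s,\quad v_t\perp x_s-p_s,\quad v_t\perp b_s\qquad\text{if }s<t\text{ and }j(s)=j(t). \tag{3.7}$$

Let $t$ lie in epoch $J$, and let $d$ be either $p_t-p_{Jw}$ or $q_t-q_{Jw}$. Lemma 3.1 gives $d\perp V$ and $|\langle z,d\rangle|\le4a_t$ for all $z\in\mathcal Z$. Therefore, for a round $r$ of age $k$,
$$|\langle d,p_r-p_{Jw}\rangle|,\ \ |\langle d,q_r-q_{Jw}\rangle|,\ \ |\langle d,b_r\rangle|\ \le\ 8c_{r,t},\qquad|\langle d,e_r\rangle|\le8\kappa^ka_r\|e_r\|.$$
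Now let $s$ be an active round of age $k$. By (3.6),
$$x_s-p_{Jw}=e_s+\sum_{r\le s}\mu_{s,r}(p_r-p_{Jw}).$$
Since $c_{r,t}=\kappa^kc_{r,s}$ for $r\le s$, we obtain
$$|\langle d,x_s-p_{Jw}\rangle|\le8\kappa^km_s(x_s),\qquad|\langle d,q_s-q_{Jw}\rangle|+|\langle d,b_s\rangle|\le16\kappa^ka_s^2. \tag{3.8}$$

STEP 3. We define $g_1,g_2$ and find a point of $B$ where their sum is nonpositive.

By orthogonality, the displacement of $p_t$ or $q_t$ within epoch $J$ is at most $\frac23\,200^{-J}$. Thus $\|p_t\|,\|q_t\|<0.68$. Since $\|b_t\|\le1/(3\sqrt2)<0.24$, every $\ell_t$ is 1-Lipschitz. As $\sum_ta_t<\infty$, the limits $p=\lim p_t\in B$ and $\eta=\lim\eta_t$ exist.

Fix an active round $s$, and put $D_t=\ell_s(p_t)-\sigma_s\eta_t$ for $t\ge s$. By (3.3) and (3.4),
$$D_s\le\sigma_s(A_s(p_s)-\eta_s)+m_s(p_s)=-a_s^2.$$
For $t>s$, we have
$$D_t-D_{t-1}=\langle\sigma_s(q_s-q_{t-1})+b_s,\ p_t-p_{t-1}\rangle.$$
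By (3.7), these increments vanish during the epoch of $s$. In a later epoch $J=j(s)+k$, (3.7) allows us to replace $q_{t-1}$ by $q_{Jw}$. The increments over any initial part of that epoch then add up to $\langle\sigma_s(q_s-q_{Jw})+b_s,d\rangle$, with $d$ as in Step 2. By (3.8), this is at most $16\kappa^ka_s^2$. Hence (3.2) gives $D_t\le-a_s^2/2$ for all $t\ge s$, and so $\ell_s(p)\le\sigma_s\eta$.

It follows that
$$g_1=\sup\{\ell_s:\sigma_s=1\},\qquad g_2=\sup\{\ell_s:\sigma_s=-1\}$$
are finite, convex and 1-Lipschitz, and that $g_1(p)+g_2(p)\le\eta-\eta=0$.

STEP 4. We verify the answers and prove (3.1).

We claim that, for all active rounds $s<t$,
$$|(A_t-A_s)(x_s)|+m_t(x_s)\le m_s(x_s). \tag{3.9}$$
Indeed,
$$(A_t-A_s)(x_s)=\sum_{r=s+1}^t\langle q_r-q_{r-1},x_s-p_{r-1}\rangle.$$
The terms with $j(r)=j(s)$ vanish by (3.7). Together with (3.4), this proves (3.9) when $j(t)=j(s)$. In a later epoch $J=j(s)+k$, we may replace $p_{r-1}$ by $p_{Jw}$. By (3.8), that epoch contributes at most $8\kappa^km_s(x_s)$ in absolute value. Thus, when $j(t)>j(s)$, the left side of (3.9) is at most $(\frac14+\kappa)m_s(x_s)$. This proves the claim.

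Let round $s$ concern component $i$. If $t>s$ and $\sigma_t=\sigma_s$, then (3.9) gives
$$\ell_t(x_s)\le\sigma_sA_t(x_s)+m_t(x_s)\le\sigma_sA_s(x_s)+m_s(x_s)=\ell_s(x_s).$$
Therefore $g_i(x_s)=G_s(x_s)$, and (3.5) yields $u_s\in\partial g_i(x_s)$. By Lemma 2.1(a), $x_s$ minimizes $g_i+h_s$ on $C$. Answers are unique and the rule is deterministic, so its run on $(g_1,g_2)$ is exactly the run constructed above.

Finally, let $s<t$ be active rounds with $\sigma_t=-\sigma_s$ and $x_s=x_t=x$. By (3.9) and (3.4),
$$g_1(x)+g_2(x)\ge\ell_s(x)+\ell_t(x)=\sigma_s(A_s-A_t)(x)+m_s(x)+m_t(x)\ge2m_t(x)\ge2a_t^2.$$
If round $t$ answers query number $k+1$, this is (3.1). □

We can now prove the main result.

**Theorem 3.1.** *Let $n\ge20$, and let $C\subset\mathbb R^n$ be a compact convex set containing $B$.*

(a) *For every splitting algorithm that makes at most $N\ge1$ queries, there is a potential problem with convex 1-Lipschitz $g_1,g_2$ on which its output $z$ satisfies*
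$$\operatorname{gap}(z)\ge\frac1{18N}\,e^{-615N/n}.$$

(b) *For every splitting algorithm that runs indefinitely and outputs $z^N$ after $N$ queries, there is a single such problem on which*
$$\operatorname{gap}(z^N)\ge\frac2n\,e^{-922N/n},\quad\forall N\ge1.$$

*Proof.* Put $w_0=\lfloor n/10\rfloor\ge2$. Then $n\le10w_0+9\le29(w_0-1)$.

(a) We may assume that exactly $N$ queries are made. Append one query at $z$ to each component, and then continue arbitrarily. Apply Proposition 3.1 with $w=\min\{N+3,w_0\}$ and $k=N+1$. Since $w\le4N$, we have $2/(9w)\ge1/(18N)$. The number $2\lfloor k/(w-1)\rfloor$ is zero if $w=N+3$, and is at most $116N/n$ if $w=w_0$. It remains to note that $116\log200<615$.

(b) After the $N$th query of the algorithm, insert one query at $z^N$ to each component. Apply Proposition 3.1 with $w=w_0$ and $k=3N-1$. Now $2/(9w)\ge2/n$ and $2\lfloor k/(w-1)\rfloor\le174N/n$, while $174\log200<922$. □

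**Remark 3.1.** Since $g_1+g_2$ is 2-Lipschitz, the distance from $z^N$ to the solution set in (b) is at least $n^{-1}e^{-922N/n}$. Hence no deterministic choice of distances, centres, step sizes and averaging weights in (1.3) converges superlinearly on all these problems.

The theorem also holds if each answer $x_t$ is accompanied by the value $g_i(x_t)=G_t(x_t)$ and the subgradient $u_t$, because both are fixed in round $t$.

To invert the bound, we use $1+36se^{615s}\le e^{651s}$ with $s=N/n$. This gives
$$\varepsilon\ge\frac1{36N}e^{-615N/n}\quad\Longrightarrow\quad N\ge\frac n{651}\log\Big(1+\frac1{n\varepsilon}\Big). \tag{3.10}$$

### 3.2. Matching algorithms

Let $T:\mathbb R^n\to\mathbb R^n$ represent one sweep of a splitting method. Algorithm (1.3) starts each sweep where the previous one ended. We choose the starting points by a centroid rule instead.

---

**Algorithm 1** Ergodic Splitting with Selected Centres

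**Step 0:** Given $R,\delta>0$, put $K=\lfloor4n\log(1+\frac{4R^2}{n\delta})\rfloor+1$. Let $\pi_1$ be the Gaussian measure with mean 0 and covariance $(\frac\delta4+\frac{R^2}n)I$.

**Step 1:** For $k=1,\dots,K$, let $c^k$ be the mean of $\pi_k$ and compute $T(c^k)$. Let $e^k$ be the unit vector in the direction of $T(c^k)-c^k$, or any unit vector if this difference is zero. Let $\pi_{k+1}$ be the probability measure proportional to $\exp(-\phi_k)\,\pi_k$, where
$$\phi_k(z)=\max\{0,\ 1-2\delta^{-1/2}\langle e^k,z-c^k\rangle\}.$$

**Step 2:** Put $F_k(z)=\|c^k-z\|^2-\|T(c^k)-z\|^2$. Choose weights $\omega_k\ge0$ with sum 1 such that
$$\sum_{k=1}^K\omega_kF_k(z)\le\delta,\quad\forall z\in RB. \tag{3.11}$$

---

The analysis combines three known ideas: centroid rules for problems with a margin [16], comparison with a Gaussian measure [17], and accuracy certificates [18].

**Lemma 3.2.** *For every map $T$, weights satisfying (3.11) exist.*

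*Proof.* Each $F_k$ is affine. By the minimax theorem, it suffices to show that no $z\in RB$ satisfies $F_k(z)\ge\delta$ for all $k\le K$. Suppose that $z$ does. With $d=T(c^k)-c^k$, we have $F_k(z)=2\langle d,z-c^k\rangle-\|d\|^2$. Hence $d\ne0$ and
$$\langle e^k,z-c^k\rangle\ge\frac{\delta+\|d\|^2}{2\|d\|}\ge\sqrt\delta. \tag{3.12}$$

Every $\pi_k$ is log-concave, and $\phi_k\ge1$ on a half-space containing $c^k$. By Lemma 2.2,
$$\int\exp(-\phi_k)\,d\pi_k\le1-\tfrac1e\big(1-\tfrac1e\big)<\exp(-\tfrac14).$$
Multiplying these inequalities gives $\log\int\exp(-\sum_k\phi_k)\,d\pi_1\le-K/4$.

Let $Q$ be the Gaussian measure with mean $z$ and covariance $\frac\delta4I$, and let $\gamma$ be a standard normal variable. By (3.12),
$$\int\phi_k\,dQ\le\mathbb E(\gamma-1)_+\le\tfrac14\mathbb E(\gamma_+)^2=\tfrac18.$$
Writing $s^2=\frac\delta4+\frac{R^2}n$, we also have
$$\int\log\frac{dQ}{d\pi_1}\,dQ=\frac n2\log\frac{4s^2}\delta+\frac{n\delta/4+\|z\|^2}{2s^2}-\frac n2\le\frac n2\log\Big(1+\frac{4R^2}{n\delta}\Big).$$
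Jensen's inequality with respect to $Q$ now yields
$$-\frac K4\ge-\frac K8-\frac n2\log\Big(1+\frac{4R^2}{n\delta}\Big),$$
which contradicts the choice of $K$. □

For potential problems, we take $T$ to be the Peaceman–Rachford map [8]. On the ball, a bound on the oscillation can replace Hölder continuity.

**Theorem 3.2.** *Let $C=B$ and $\varepsilon>0$. There is a splitting algorithm with at most*
$$8n\log\Big(1+\frac9{n\varepsilon}\Big)+2$$
*queries, all with $h=\frac12\|\cdot-c\|^2$ for some $c$, that reaches gap at most $\varepsilon$ on every potential problem in which each $g_i:B\to\mathbb R$ is convex, lower semicontinuous and satisfies $\sup_Bg_i-\inf_Bg_i\le2$.*

*Proof.* Given $c$, define
$$x=\operatorname*{argmin}_B\{g_1+\tfrac12\|\cdot-c\|^2\},\quad y=\operatorname*{argmin}_B\{g_2+\tfrac12\|\cdot-(2x-c)\|^2\},\quad T(c)=c+2(y-x).$$
Put $u=c-x$ and $u'=2x-c-y$. Then $c=x+u$, $x-u=y+u'$ and $T(c)=y-u'$. Let $x^*$ minimize $g_1+g_2$ on $B$, with value $g^*$. For every $\zeta\in\mathbb R^n$, polarization and Lemma 2.1(c) give
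$$\begin{aligned}\tfrac14\big(\|c-x^*-\zeta\|^2-\|T(c)-x^*-\zeta\|^2\big)&=\langle u-\zeta,x-x^*\rangle+\langle u'+\zeta,y-x^*\rangle\\&\ge g_1(x)+g_2(y)-g^*+\langle\zeta,y-x\rangle.\end{aligned}$$

Run Algorithm 1 with $R=3$ and $\delta=4\varepsilon$. Let $\bar x,\bar y$ be the averages, with weights $\omega_k$, of the points $x,y$ computed from the $c^k$. Write $\bar y-\bar x=2rv$ with $r\ge0$ and $\|v\|=1$. Taking $\zeta=2v$ and using (3.11) and convexity, we get
$$g_1(\bar x)+g_2(\bar y)-g^*+4r\le\varepsilon.$$
The output is
$$z=\frac{\bar x+rv}{1+r}=\frac{\bar y-rv}{1+r}\in B.$$
The oscillation bound gives $g_1(v)+g_2(-v)-g^*\le4$. By convexity,
$$(1+r)\operatorname{gap}(z)\le g_1(\bar x)+g_2(\bar y)-g^*+4r\le\varepsilon.$$
The algorithm makes $2K$ queries. □

For general bifunctions, we take $T$ to be one Euclidean sweep of (1.3), preceded by a projection.

**Theorem 3.3.** *Let $C\subset B$ and $\varepsilon>0$. There is a splitting algorithm with at most*
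$$8n\log\Big(1+\frac8n\Big(\frac4\varepsilon\Big)^{2/\tau}\Big)+2$$
*queries, all with the Euclidean distance, that reaches gap at most $\varepsilon$ on every problem satisfying Assumption 2.1.*

*Proof.* Put $\rho=(\varepsilon/4)^{1/\tau}$ and $\lambda=\rho^{2-\tau}/4$. Given $c$, let $x$ be its projection onto $C$, and set
$$y=\operatorname*{argmin}_C\{\lambda f_1(x,\cdot)+\tfrac12\|\cdot-x\|^2\},\qquad T(c)=\operatorname*{argmin}_C\{\lambda f_2(y,\cdot)+\tfrac12\|\cdot-y\|^2\}.$$
Let $\alpha=\|y-x\|$, $\beta=\|T(c)-y\|$ and $z\in C$. As in [1, (3.12)], Lemma 2.1(c), (B2) and (B3) give
$$\begin{aligned}\|T(c)-z\|^2&\le\|x-z\|^2-\alpha^2-\beta^2+2\lambda\big(f_1(x,z)-f_1(x,y)+f_2(y,z)-f_2(y,T(c))\big)\\&\le\|c-z\|^2-\alpha^2-\beta^2+2\lambda\big(f(x,z)+2\alpha^\tau+\beta^\tau\big).\end{aligned}$$
Since $t^\tau\le\rho^\tau+\rho^{\tau-2}t^2$ for $t\ge0$, we obtain
$$-f(x,z)\le\frac{\|c-z\|^2-\|T(c)-z\|^2}{2\lambda}+3\rho^\tau.$$
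Run Algorithm 1 with $R=1$ and $\delta=\rho^2/2$. Output the average $\bar x$, with weights $\omega_k$, of the projections of the $c^k$. By (3.11) and the concavity of $f(\cdot,z)$,
$$-f(\bar x,z)\le\frac\delta{2\lambda}+3\rho^\tau=\varepsilon,\quad\forall z\in C.$$
Again, the algorithm makes $2K$ queries. □

Let $C=B$. Denote by $N_{\rm EP}(n,\varepsilon,\tau)$ the least $N\ge1$ for which some splitting algorithm with at most $N$ queries reaches gap at most $\varepsilon$ on all problems satisfying Assumption 2.1. Define $N_{\rm pot}(n,\varepsilon,\tau)$ in the same way for the potential problems among them.

**Corollary 3.1.** *Let $n\ge20$ and $\varepsilon,\tau\in(0,1]$. Then*
$$\frac n{651}\log\Big(1+\frac1{n\varepsilon}\Big)\le N_{\rm pot}(n,\varepsilon,\tau)\le75\,n\log\Big(1+\frac1{n\varepsilon}\Big).$$
*If, moreover, $\varepsilon\le n^{-2}$, then*
$$\frac n{1302}\log\frac1\varepsilon\le N_{\rm EP}(n,\varepsilon,\tau)\le\frac{20\,n}\tau\log\frac1\varepsilon.$$
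*Both upper bounds are achieved with the Euclidean distance alone.*

*Proof.* If $g_i$ is 1-Lipschitz, then $g_i/2$ is $\tau$-Hölder on $B$ with constant 1. Theorem 3.1(a) and (3.10) therefore give the first lower bound. The second follows from $N_{\rm EP}\ge N_{\rm pot}$ and $1/(n\varepsilon)\ge\varepsilon^{-1/2}$.

A function that is $\tau$-Hölder on $B$ with constant 1 has oscillation at most 2. The first upper bound thus follows from Theorem 3.2, since $\log(1+9s)\le9\log(1+s)$ for $s\ge 0$ and $n\log(1+\frac1{n\varepsilon})\ge\log2$. For $n\ge20$ and $\varepsilon\le1/400$, the bound in Theorem 3.3 is at most
$$\frac{16n}\tau\log\frac4\varepsilon+2\le\frac{20n}\tau\log\frac1\varepsilon.\qquad\square$$

**Remark 3.2.** Formula (1.4) is not the minimum of the two classical orders $1/\varepsilon$ and $n\log(1/\varepsilon)$. At $\varepsilon=1/(n\log n)$, both are of order $n\log n$, whereas (1.4) is of order $n\log\log n$.

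**Remark 3.3.** The constants have not been optimized. Algorithm 1 requires means of log-concave measures, and we make no claim about its arithmetic cost. The lower bound is proved for deterministic algorithms only. We also do not determine the order of $N_{\rm EP}$ throughout the range $\varepsilon>n^{-2}$.

## 4. Examples

Bregman distances are usually chosen to fit a feasible set that is not a Euclidean ball. In the following two examples, at high accuracy, such a choice still saves at most a constant factor in the worst-case number of subproblems. Throughout, $n\ge20$.

**Example 4.1.** The experiments in [1] use the set
$$C=\Big\{x\in\mathbb R^n_+:\sum_{k=1}^nx_k\le n\Big\}$$
with the Euclidean, Mahalanobis, Kullback–Leibler and Itakura–Saito distances. All four give queries in the sense of Definition 2.1. Consider potential problems on $C$ with 1-Lipschitz $g_1,g_2$.

The set $C$ contains the ball of radius $\frac12$ centred at $(\frac12,\dots,\frac12)$. After a translation and a rescaling, Theorem 3.1(a) and (3.10) show that gap $\varepsilon$ requires at least
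$$\frac n{651}\log\Big(1+\frac1{n\varepsilon}\Big)$$
subproblems. This holds even if the algorithm switches among the four distances or updates the Mahalanobis matrix from all previous answers.

Conversely, $C\subset nB$. After a rescaling, Theorem 3.3 with $\tau=1$ and accuracy $\varepsilon/n$ shows that $8n\log(1+128n/\varepsilon^2)+2$ Euclidean subproblems suffice. For $\varepsilon\le n^{-2}$, both bounds are of order $n\log(1/\varepsilon)$.

**Example 4.2.** Let $C$ be the unit ball of any norm $\|\cdot\|_X$ on $\mathbb R^n$, and consider potential problems with $g_1,g_2$ 1-Lipschitz in this norm. By John's theorem [19], we may choose coordinates in which $B\subset C\subset\sqrt nB$, so that $\|x\|_X\le\|x\|\le\sqrt n\|x\|_X$.

The functions of Theorem 3.1(a), divided by $\sqrt n$, belong to this class. In the other direction, Theorem 3.3 applies to $C/\sqrt n$ with $\tau=1$ and accuracy $\varepsilon/\sqrt n$. Hence the optimal number $N\ge1$ of subproblems satisfies
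$$\frac n{651}\log\Big(1+\frac1{n^{3/2}\varepsilon}\Big)\le N\le8n\log\Big(1+\frac{128}{\varepsilon^2}\Big)+2.$$
For $\varepsilon\le n^{-2}$, we have $1/(n^{3/2}\varepsilon)\ge\varepsilon^{-1/4}$. Thus $N=\Theta(n\log(1/\varepsilon))$, with constants independent of the norm, and one fixed Mahalanobis distance attains this order.
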